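# The effective dimension of a random projection ensemble in high dimensional MANOVA

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection ensemble applies a classical test to many low dimensional images of the data and averages the outcomes. Each outcome has a null distribution free of the covariance matrix Σ, but their average does not. We ask how much of Σ the average retains, and show that it retains one number. For Gaussian data and an arbitrary affine invariant test, the ensemble behaves as if the covariance were the identity in an *effective dimension* d(Σ) ≤ p. This holds whenever the projection dimension m grows and (1+ε)m ≤ d = o(m²), and the order m² is sharp. For the pooled and paired Bayes factor votes of Zoh and Xie, we obtain explicit limit distributions and an estimator of d that yields an asymptotically exact cutoff. Calibrating at the identity in dimension p can instead give a limiting size of 1/2, however small the nominal level. A strict majority of level-α votes has asymptotic level α uniformly in p, Σ and the number of projections, and no smaller fixed fraction does.

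## 1. Introduction

Suppose that G Gaussian populations in ℝᵖ share a covariance matrix Σ, and that we wish to test

$$H_0:\ \mu_1=\cdots=\mu_G$$

from n observations. When p exceeds n, Hotelling's statistic is undefined. One remedy removes the sample covariance matrix from the quadratic form [2], and another adds a ridge to it [3]. A third maps the data into a random subspace of dimension m < n [4]. Since the outcome depends on the subspace, one draws N subspaces and averages the p-values [5] or counts the large Bayes factors [6]. Zoh and Xie [1] extended this count to G groups, with a covariance estimate pooled either over all groups or within each pair.

These ensembles need a cutoff. Both [5] and [1] assert that the null distribution is free of Σ, so that it can be simulated at Σ = Iₚ. Srivastava [7] recently disproved the assertion of [5] for m = 1 and proposed a permutation calibration. As noted there, the counterexample neither describes the dependence on Σ for m ≥ 2 nor gives the direction of the size distortion. Ouyang et al. [8] studied the tail of a Cauchy combination of projected tests, and Guo and Shah [10] calibrated general randomized tests by subsampling.

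The closest distributional result is due to Zhao [9]. For two samples and fixed N, robust Hotelling-type statistics are jointly asymptotically normal given the projections, with correlations determined by the overlaps of the whitened subspaces. When p ≫ n and Σ is well conditioned, these correlations vanish in the limit. Yet they affect the cutoff as soon as N is of order p/m, so large ensembles require an approximation with small *relative* error.

To our knowledge, it has not been asked which features of Σ the null distribution of a general ensemble depends on. We show that a single scalar suffices. The reduction has small relative error and does not require the projected statistic to be asymptotically normal.

Section 2 defines the tests and the effective dimension. Section 3 contains the results and proofs. Section 4 revisits the numerical findings of [1], and Section 5 concludes.

## 2. Bayes factor-based tests

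Let X be the n × p data matrix. Its rows are independent, and the $n_g$ rows of group g are $\mathrm{MVN}_p(\mu_g,\Sigma)$ with Σ positive definite. We use dense projections: Φ is p × m with independent standard normal entries, and m ≤ p. Only its column space matters, so its columns may be orthonormalized.

We write $\mathcal N$ for the standard normal distribution function, $\bar{\mathcal N}=1-\mathcal N$, and $z_t=\bar{\mathcal N}^{-1}(t)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the $L^2$ norm.

### 2.1. Votes based on the pooled and paired covariance matrices

For an n × m matrix Y and a pair of groups e = {i, j}, put

$$b_e=(1/n_i+1/n_j)^{-1/2}(\bar Y_i-\bar Y_j)=\sum_g v_{eg}\sqrt{n_g}\,\bar Y_g .$$

Here $v_e\in\mathbb R^G$ is a unit vector with support e. Let $W_e$ be the within-group matrix of sums of squares and products. It is summed over all groups for the pooled test (PL), and over the two groups in e for the paired test (PR). Its degrees of freedom are $\nu_e=n-G$ and $\nu_e=n_i+n_j-2$, respectively, and we require $m\le\nu_e$. Define

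$$T_e=b_e^\top W_e^{-1}b_e,\qquad f_e=(\nu_e-m+1)T_e/m .$$

The evidence thresholds of [1] are designed so that the Bayes factor is large exactly when $\max_e f_e$ exceeds a critical value $f_0>0$. A projection therefore casts the *vote* $\varphi(X\Phi)$, where

$$\varphi(Y)=\mathbf 1\{\max_e f_e>f_0\}. \tag{1}$$

Let $\alpha_n$ be the null probability of a positive vote. It does not depend on Σ.

### 2.2. Ensemble test

More generally, call a function φ of an n × m matrix *invariant* if $\varphi(YA+\mathbf 1b^\top)=\varphi(Y)$ for all invertible A and all b. We allow values in any Euclidean space, and normalize so that $\|\varphi(Y)\|_2\le1$ for standard Gaussian Y. Examples include (1) and the p-values of the Hotelling, Wilks and Roy tests. The ensemble statistics are

$$\psi_\Sigma(N)=\frac1N\sum_{u=1}^N\varphi(X\Phi_u),\qquad \psi_\Sigma=\psi_\Sigma(\infty)=E_\Phi\,\varphi(X\Phi),$$

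where the $\Phi_u$ are independent copies of Φ. For the votes, let $t_\beta(q)$ be the upper β quantile of the null distribution of $\psi_{I_q}(N)$. The test of [1] rejects when $\psi_\Sigma(N)>t_\beta(p)$.

### 2.3. Choice of the calibration dimension

Let V be an orthonormal basis of the column space of $\Sigma^{1/2}\Phi$. Put $Q=VV^\top$ and $\bar Q=EQ$, and let Q′ be an independent copy of Q. Define

$$\omega=\frac{\operatorname{tr}(QQ')}{m},\qquad a=E\omega=\frac{\operatorname{tr}\bar Q^2}{m},\qquad d=d(\Sigma)=\frac ma. \tag{2}$$

We call d the *effective dimension*. Since $0\preceq\bar Q\preceq I$ and $\operatorname{tr}\bar Q=m$, we have m ≤ d ≤ p. Clearly $d(I_p)=p$. The overlap ω appears in [9], and $\operatorname{tr}\bar Q^2$ appears in the variance of averaged compressed least squares [11].

To estimate d, put ν = n − G and $\gamma_n=m/\nu$. Let the n × ν matrix L be an orthonormal basis of the within-group contrasts, and let P(Y) be the orthogonal projector onto the column space of $L^\top Y$. Set

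$$\hat\rho=\frac{\|E_\Phi P(X\Phi)-\gamma_nI_\nu\|^2}{m(1-\gamma_n)},\qquad \hat d=\min\Big[p,\ m\Big\{\gamma_n+\frac{1-\gamma_n}{\hat\rho}\Big\}\Big]. \tag{3}$$

The statistic $\hat\rho$ is an averaged analogue of the fitted correlations in [9], and can be computed to any accuracy by simulation. We propose the cutoff $t_\beta(\lceil\hat d\rceil)$.

## 3. Theoretical justifications

We work under $H_0$, so we may take $X=Z\Sigma^{1/2}$ with Z standard Gaussian. Then $\varphi(X\Phi)=\varphi(ZV)$. All limits are as m → ∞, and n, p, Σ, N and φ may vary with m. The value N = ∞ is allowed. Let κ be the condition number of Σ. We use the following conditions where stated.

**Assumption 1.** φ is the PL or PR vote, G is fixed, $n_g/n\to\theta_g\in(0,1)$, each $m/\nu_e$ has a limit in (0,1), and $\alpha_n\to\alpha\in(0,1/2)$.

**Assumption 2.** $\min\{d/m^2,\ \kappa^2/p\}\to0$.

Assumption 2 holds for every Σ if p = o(m²), and for every p if κ is bounded. We use Mehler's formula, Wick products and Gaussian hypercontractivity as in [15], and the Efron–Stein and Gaussian Poincaré inequalities as in [16].

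### 3.1. Two preliminary bounds

The definitions (2) make sense for any random orthonormal p × m frame V. For such a frame, put

$$\delta=\{\operatorname{var}(\omega)+\|\bar Q\|_{op}^2/m\}/a .$$

**Lemma 1.** *For dense projections, $\delta\le\min\{3d/m^2,\ 9\kappa^2/p\}$. If κ is bounded and p/m → ∞, then $d\sim(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$.*

**Proof.** Let $b=\sup_{\|x\|=1}E(x^\top Qx)^2\le1$. Deleting one column of Φ changes Q to $Q-xx^\top$, where x is a unit vector independent of Q′. The Efron–Stein inequality over the 2m columns gives $\operatorname{var}(m\omega)\le2mb$. Also $\|\bar Q\|_{op}^2\le b$, so $\delta\le3bd/m^2$.

Now orthonormalize Φ. Then $x^\top Qx\le\|\Phi^\top\Sigma^{1/2}x\|^2/\lambda_{\min}(\Sigma)$, which is at most κ times a Beta{m/2, (p−m)/2} variable. Hence $b\le3\kappa^2m^2/p^2$, and the first claim follows.

For the second, scale Σ to have trace p. We have

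$$m\omega=\|(\Phi^\top\Sigma\Phi)^{-1/2}\,\Phi^\top\Sigma\Phi'\,(\Phi'^\top\Sigma\Phi')^{-1/2}\|^2 .$$

The eigenvalues of $\Phi^\top\Sigma\Phi$ lie in [1/κ, κ]. They tend to one uniformly in probability, by concentration on the sphere in ℝᵖ and a net of size $9^m$. The variable $D=\|\Phi^\top\Sigma\Phi'\|^2$ has mean $m^2\operatorname{tr}\Sigma^2/p^2$. Each entry of $\Phi^\top\Sigma\Phi'$ has kurtosis at most 9, so $ED^2\le9(ED)^2$. Uniform integrability gives $ma\sim ED$. ∎

Thus d extends the degrees of freedom used by Dempster [21].

Let Y be standard Gaussian with columns $y_1,\dots,y_m$. For square integrable h, let $h=\sum_Sh_S$ be its Hoeffding decomposition over sets S of columns. Put

$$w_j(h)=\sum_{|S|=j}\|h_S\|_2^2,\qquad w_j=w_j(\varphi),\qquad w_{>K}=\sum_{j>K}w_j .$$

The next bound is in the spirit of the maximal correlation inequality of [14].

**Lemma 2.** *Suppose that Eh = 0 and h(YO) = h(Y) for every orthogonal O. For any random frame V independent of Z,*

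$$\|E_Vh(ZV)\|_2^2\le\sum_{j\ge1}w_j(h)\,E\omega^j\le a\|h\|_2^2 .$$

**Proof.** The left side is the average of $E_Z\langle h(ZV),h(ZV')\rangle$ over independent V and V′. By invariance and the singular value decomposition, we may suppose that $V^\top V'=\operatorname{diag}(r_1,\dots,r_m)$. Then $\omega=m^{-1}\sum r_i^2$.

The function h is even in each column, so its Hermite degree in each column is even. Mehler's formula therefore bounds the inner product by $\sum_S\|h_S\|_2^2\prod_{i\in S}r_i^2$. The norm of $h_S$ depends only on |S|. By Maclaurin's inequality, the average of the product over sets of size j is at most $\omega^j$. ∎

### 3.2. Failure of invariance in finite samples

**Theorem 1.** *Let φ be either vote, m < p and 2 ≤ N ≤ ∞.*

1. *For every continuous convex H, $EH\{\psi_{I_p}(N)\}\le EH\{\psi_\Sigma(N)\}$.*
2. *Unless Σ is a multiple of the identity, d < p and $\operatorname{var}\psi_\Sigma(N)>\operatorname{var}\psi_{I_p}(N)$.*

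**Proof.** **Part (1).** If O is Haar orthogonal, then OV is a uniform frame. Hence $\psi_{I_p}(Z)=E_O\psi_\Sigma(ZO)$, and Jensen's inequality settles N = ∞. For finite N, the variable $N\psi_\Sigma(N)$ is conditionally Binomial$(N,\psi_\Sigma)$. The claim follows because the Bernstein polynomials of a convex function are convex.

**Part (2).** Take $\Sigma=\operatorname{diag}(\lambda_i)$ with $\lambda_1>\lambda_2$, and let $g_i^\top$ be the rows of Φ. Then $Q_{11}=s/(1+s)$, where

$$s=\lambda_1g_1^\top\Big(\sum_{i>1}\lambda_ig_ig_i^\top\Big)^{-1}g_1 .$$

Exchanging $\lambda_1$ and $\lambda_2$ strictly decreases s, and turns $Q_{11}$ into a variable with the law of $Q_{22}$. Thus $\bar Q$ is not scalar, and d < p.

Let Π project ℝⁿ onto the between-group contrasts. For x ∈ ℝᵖ, the vector Z(I−Q)x is independent of ZV given V. Rotation invariance then gives

$$\operatorname{cov}(\psi_\Sigma,\|\Pi Zx\|^2)=c\,x^\top\bar Qx,\qquad c=m^{-1}\operatorname{cov}\{\varphi(Y),\|\Pi Y\|^2\}.$$

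The radius ‖ΠY‖ is independent of the residuals and the direction of ΠY. Given these, the vote is a nonconstant increasing function of the radius. So c > 0, and $\psi_\Sigma\ne\psi_{I_p}$ in $L^2$.

By Part (1), $\psi_{I_p}$ is the orthogonal projection of $\psi_\Sigma$ onto the rotation invariant functions of Z. Its variance is therefore strictly smaller. Finally,

$$\operatorname{var}\psi_\Sigma(N)=\alpha_n(1-\alpha_n)/N+(1-1/N)\operatorname{var}\psi_\Sigma .\qquad∎$$

The proof of Part (2) also applies to the average p-value of [5], since the p-value is monotone in the radius. This extends the counterexample of [7] to every m < p and every nonspherical Σ.

### 3.3. Reduction to the effective dimension

Let $\mathcal W$ denote the $L^1$ Wasserstein distance between distributions. By Lemma 2, the fluctuations of $\psi_\Sigma$ are at most of order $\sqrt{m/d}$. Our main result is accurate on that scale.

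**Theorem 2.** *Let φ be any sequence of real invariant statistics, with n arbitrary. If Assumption 2 holds and $\limsup m/d<1$, then*

$$\mathcal W\big(\psi_\Sigma,\ \psi_{I_{\lceil d\rceil}}\big)=o\big(\sqrt{m/d}\big).$$

*If φ takes values in {0,1}, the same bound holds for the ensembles of N projections, uniformly in N.*

The proof rests on a finite-sample approximation. It also covers the simpler statistic

$$\psi^{[k]}=E\{\varphi(Y)\mid y_1,\dots,y_k\},\qquad 1\le k\le m,$$

which we use later for explicit calculations. Constants $C_K$ depend on K alone.

**Lemma 3.** *Let φ be invariant, possibly vector valued, and let m ≥ 2K. There are random vectors $\mathcal G_1,\dots,\mathcal G_K$, determined by φ, with $\|\mathcal G_j\|_2\le C_K$ and the following property. Let $\psi=E_V\varphi(ZV)$ for any random frame. If the first three derivatives of the real function H have operator norm at most one, then*

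$$\Big|EH\Big(\frac{\psi-E\varphi}{\sqrt a}\Big)-EH\Big(\sum_{j=1}^Ka^{(j-1)/2}\mathcal G_j\Big)\Big|\le C_K\Big(\delta+\frac1m\Big)^{1/2}+(a^Kw_{>K})^{1/2}. \tag{4}$$

*The vector $\mathcal G_1$ is centered Gaussian, with $\|\mathcal G_1\|_2^2=w_1+O(1/m)$. The bound also holds for $\psi^{[k]}$, with a = k/m and δ = 1/k.*

**Proof.** *Step 1: the low order part of φ.* Put $\xi(y)=yy^\top-I_n$. Consider the Hermite component of φ that has degree two in each of $y_1,\dots,y_j$ and degree zero in the other columns. It can be written as

$$j!\,m^{-j/2}A_j\{\xi(y_1),\dots,\xi(y_j)\},$$

where $A_j$ is a symmetric j-linear map on symmetric matrices. Bessel's inequality gives $\binom mj(j!)^2m^{-j}2^j\|A_j\|^2\le1$. Hence the Hilbert–Schmidt norms satisfy $\|A_j\|\le1$ for j ≤ K.

With colons denoting Wick products, define

$$\tilde\varphi_j(Y)=m^{-j/2}:\!A_j(YY^\top,\dots,YY^\top)\!:\,,\qquad h=\varphi-E\varphi-\sum_{j\le K}\tilde\varphi_j .$$

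The function h is centered and rotation invariant, and $\|h\|_2\le C_K$. Expand $YY^\top=\sum y_iy_i^\top$ in $\tilde\varphi_j$. Each term involves at most j columns, so $w_j(h)=w_j$ for j > K. The terms with distinct indices cancel exactly the Hermite components described above. Consequently, if S = {1,…,j} with j ≤ K, then $h_S$ contains only total Hermite degrees of at least 2j + 2.

Let O be Haar orthogonal of order m, with upper left j × j block $O_{[j]}$. Mehler's formula gives

$$\|E_Oh_S(YO)\|_2^2=E\langle h_S(Y),h_S(YO)\rangle\le E\|O_{[j]}\|_{op}^{2j+2}\,\|h_S\|_2^2\le C_Km^{-j-1}\|h_S\|_2^2 .$$

By invariance of h, we also have $\|h_S\|_2^2=E\langle h(Y),E_Oh_S(YO)\rangle$. The Cauchy–Schwarz inequality now yields $\|h_S\|_2^2\le C_Km^{-j-1}$. Thus $w_j(h)\le C_K/m$ for j ≤ K, and Lemma 2 gives

$$\|E_Vh(ZV)\|_2^2\le C_Ka/m+w_{>K}\,E\omega^{K+1}. \tag{5}$$

Taylor's formula on [0,1] shows that

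$$E\omega^j\le a^j+\tbinom j2\operatorname{var}(\omega)\le a^j+\tbinom j2a\delta. \tag{6}$$

So the contribution of h is covered by the right side of (4).

*Step 2: replacing Q by its mean.* For symmetric matrices $D_i$, define a linear map by

$$J_j(D_1\otimes\cdots\otimes D_j)=\ :\!A_j(ZD_1Z^\top,\dots,ZD_jZ^\top)\!:\,.$$

The Wick isometry gives $\|J_j(\mathcal T)\|_2^2\le(2j)!\,\|\mathcal T\|^2$ for every such tensor $\mathcal T$. Wick products commute with linear substitutions, so

$$E_V\tilde\varphi_j(ZV)=m^{-j/2}J_j(EQ^{\otimes j}).$$

Jensen's inequality gives $E\{\operatorname{tr}(Q\bar Q)\}^j\ge(ma)^j$. Expanding the square and using (6), we obtain

$$m^{-j}\|EQ^{\otimes j}-\bar Q^{\otimes j}\|^2\le E\omega^j-a^j\le C_Ka\delta .$$

After rotating Z, we may take $\bar Q=\sqrt{ma}\,\operatorname{diag}(c_1,\dots,c_p)$. Then $c_i\ge0$, $\sum c_i^2=1$ and $\max c_i^2\le\delta$. The terms of $m^{-j/2}\bar Q^{\otimes j}$ with a repeated index have total squared norm at most $\binom j2a^j\delta$.

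Let $\xi_i$ be ξ evaluated at the ith column of Z. Up to an $L^2$ error covered by (4), we have shown that $(\psi-E\varphi)/\sqrt a$ equals

$$\mathcal P(\xi_1,\dots,\xi_p)=\sum_{j\le K}a^{(j-1)/2}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}c_{i_1}\cdots c_{i_j}\,A_j(\xi_{i_1},\dots,\xi_{i_j}).$$

*Step 3: Gaussian replacement.* We follow the method of [12, 13]. Replace the $\xi_i$, one at a time, by independent centered Gaussian symmetric matrices $\Gamma_i$ with the same covariance. At step i the polynomial is $\mathcal P_i+\mathcal L_i(\xi_i)$, where $\mathcal P_i$ and the linear map $\mathcal L_i$ are independent of $\xi_i$ and $\Gamma_i$. The expected Taylor terms of H about $\mathcal P_i$ agree through order two.

By orthogonality, $\|\mathcal L_i(\xi_i)\|_2=\|\mathcal L_i(\Gamma_i)\|_2\le C_Kc_i$. Both are polynomials of degree at most 2K in Gaussian variables. Hypercontractivity in each coordinate and Minkowski's inequality bound their third absolute moments by $C_Kc_i^3$. The total replacement error is therefore at most $C_K\sum c_i^3\le C_K\sqrt\delta$.

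The matrix $\Gamma=\sum c_i\Gamma_i$ has the law of $\Gamma_1$. Put $\mathcal G_j=\ :\!A_j(\Gamma,\dots,\Gamma)\!:$. Restoring the repeated indices in $\mathcal P(\Gamma_1,\dots,\Gamma_p)$, as Wick products, costs at most $C_K\sqrt\delta$ in $L^2$. This proves (4). Step 1 with K = 1 gives the claim about $\mathcal G_1=A_1(\Gamma)$.

*Step 4: the statistic $\psi^{[k]}$.* Let V consist of the first k coordinate vectors and one of r further disjoint blocks of m − k coordinate vectors, chosen uniformly. As r → ∞ with m fixed, a → k/m and δ → 1/k. The ensemble tends to $\psi^{[k]}$ in $L^2$ by the conditional law of large numbers. ∎

Call a sequence φ *stable* if $\lim_{K\to\infty}\limsup_m w_{>K}=0$. Letting first m and then K tend to infinity in (4) gives the following consequence.

**Comparison principle.** *Take two ensembles of the same φ, either of which may be of the form $\psi^{[k]}$. Suppose that δ → 0, δ′ → 0 and a − a′ → 0. If $\limsup a<1$, or if φ is stable, then*

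$$EH\{(\psi-E\varphi)/\sqrt a\}-EH\{(\psi'-E\varphi)/\sqrt{a'}\}\to0$$

*uniformly over the functions H of Lemma 3.*

**Proof of Theorem 2.** By Lemma 1, δ → 0 for both Σ and $I_{\lceil d\rceil}$. Moreover $a'=m/\lceil d\rceil\sim a$, so the comparison principle applies. Lemma 2 allows us to replace $\sqrt{a'}$ by $\sqrt a$. Every 1-Lipschitz function on ℝ is uniformly within ε of a function whose first three derivatives are $O(\varepsilon^{-2})$. This proves the first claim.

For binary φ, couple ψ and ψ′ optimally and generate the two sets of N votes from common uniform variables. Then $E|\psi(N)-\psi'(N)|\le E|\psi-\psi'|$. ∎

We record two further facts. The Hoeffding decomposition gives $\|\psi^{[k]}-E\varphi\|_2^2=\sum_{j\ge1}w_j\binom kj/\binom mj$. With s = k/m, this implies

$$sw_1\le\|\psi^{[k]}-E\varphi\|_2^2\le sw_1+s^2,\qquad (1-s^K)\,w_{>K}\le\|\varphi-\psi^{[k]}\|_2^2. \tag{7}$$

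### 3.4. Null distributions of the pooled and paired votes

Let $\nu_{ee'}$ count the residual degrees of freedom shared by $W_e$ and $W_{e'}$. It equals n − G for PL and $\sum_{g\in e\cap e'}(n_g-1)$ for PR. For 0 ≤ s ≤ 1, define matrices indexed by pairs:

$$R_{ee'}=(v_e^\top v_{e'})^2,\qquad \gamma_{ee'}=\lim\frac{m\nu_{ee'}}{\nu_e\nu_{e'}},\qquad B(s)_{ee'}=\frac{sR_{ee'}}{1-s\gamma_{ee'}} .$$

The matrix R is positive definite, being the Gram matrix of the linearly independent matrices $v_ev_e^\top$. The matrix $(\gamma_{ee'})$ is a limit of Gram matrices. A geometric series and the Schur product theorem give $B(s)\succeq sR$ and $B(1)-B(s)\succeq(1-s)R$.

Let U and U′ be independent centered Gaussian vectors with covariances B(s) and B(1) − B(s). The law of U + U′ does not depend on s. Choose z so that $\Pr\{\max_e(U_e+U'_e)>z\}=\alpha$, and put

$$\pi_s(x)=\Pr\{\max_e(x_e+U_e')>z\},\qquad \Psi_s=\pi_s(U),\qquad \sigma^2=\nabla\pi_0(0)^\top R\,\nabla\pi_0(0).$$

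The coordinates of $\nabla\pi_0(0)$ are positive, so σ > 0. Finally, let

$$v(q)=\sigma^2m/q+\alpha(1-\alpha)/N .$$

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *If $m/d\to s\in(0,1]$, then $\psi_\Sigma\Rightarrow\Psi_s$.*
2. *If m/d → 0, N → ∞ and Assumption 2 holds, then $\{\psi_\Sigma(N)-\alpha_n\}/\sqrt{v(d)}$ is asymptotically standard normal.*

**Proof.** **Part (1).** We first treat $\psi^{[k]}$ with $k/m\to s\in(0,1)$. Let Y′ share its first k columns with Y and have independent remaining columns. Put $S_e=\sqrt{m/2}\,(f_e-Ef_e)$, define S′ from Y′ in the same way, and let $M=E(S\mid y_1,\dots,y_k)$.

Let $T_e^{[k]}$ be $T_e$ computed from the first k columns. Work in the $(\nu_e+1)$-dimensional space spanned by the contrast and the residual directions of e. There, $1/(1+T_e^{[k]})$ is the squared distance from the unit contrast to the span of the first k projected columns. Given those columns, $(1+T_e^{[k]})/(1+T_e)$ is therefore Beta$\{(\nu_e-m+1)/2,(m-k)/2\}$. Taking the mean of its reciprocal gives

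$$M_e=\{1+o(1)\}\,\frac{\nu_e-k}{\sqrt{2m}}\,\big(T_e^{[k]}-ET_e^{[k]}\big), \tag{8}$$

with a deterministic factor 1 + o(1).

For a standard Wishart matrix W of order k with ν ≥ k + 4 degrees of freedom, [17, Proposition 10.4] states that

$$\Pr\big\{\|W^{-1}\|_{op}^{1/2}\ge t\,\mathrm e\sqrt\nu/(\nu-k+1)\big\}\le t^{-(\nu-k+1)},\qquad t\ge1 .$$

Hence $n\|W^{-1}\|_{op}$ has bounded moments of each fixed order for all the Wishart matrices used here.

Given the residuals, the coordinates of (M, S, S′) are, up to constants, quadratic forms in the standardized group means. Their matrices have operator norm $O_p(n^{-1/2})$. Their conditional means and covariances are, up to constants, bounded multiples of

$$\sqrt n\operatorname{tr}W^{-1}\quad\text{and}\quad n\operatorname{tr}(W^{-1}\tilde W^{-1}),$$

where the inverses are padded with zeros as needed. The squared gradients of these quantities with respect to the residuals have expectations $O(n^{-1})$ and $O(n^{-2})$. Their variances therefore vanish by the Poincaré inequality, applied first with W + εI and then letting ε ↓ 0.

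The central limit theorem for Gaussian quadratic forms now shows that every subsequential limit of (M, S, S′) is Gaussian. Each coordinate is a standardized F variable with bounded fourth moment, so covariances pass to the limit.

To identify them, use the first k columns and write $W_e=\sum_{i\in I_e}x_ix_i^\top$. Here the $x_i$ are independent standard Gaussian vectors and $|I_e\cap I_{e'}|=\nu_{ee'}$. Let $\tau=E\operatorname{tr}(W_e^{-1}W_{e'}^{-1})$, and start from

$$\operatorname{tr}W_{e'}^{-1}=\sum_{i\in I_e}x_i^\top W_e^{-1}W_{e'}^{-1}x_i .$$

By the Sherman–Morrison formula, removing $x_i$ from $W_e$ produces a factor in [0,1] that equals $1-k/\nu_e+o_p(1)$. If $i\in I_{e'}$, removing it from $W_{e'}$ produces the corresponding second factor. The remaining quadratic form has $L^2$ norm O(1/n) and mean $\tau+O(n^{-2})$. Taking expectations gives

$$\frac{k}{\nu_{e'}-k}=\Big(1-\frac k{\nu_e}\Big)\Big(\nu_e-\frac{k\nu_{ee'}}{\nu_{e'}}\Big)\tau+o(1).$$

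Since $\operatorname{cov}(T_e^{[k]},T_{e'}^{[k]})=2R_{ee'}\tau+O(n^{-2})$, equation (8) yields cov(M) → B(s). The same calculation with k = m yields cov(S) → B(1). The vectors M, S − M and S′ − M are uncorrelated. Therefore

$$(M,S,S')\Rightarrow(U,\ U+U',\ U+U''),$$

where U″ is an independent copy of U′.

Since $\alpha_n\to\alpha$, we must have $\sqrt{m/2}\,(f_0-1)\to z$. Conditional independence of Y and Y′ then gives

$$E\{\psi^{[k]}-\pi_s(M)\}^2=E\big[\{\varphi(Y)-\pi_s(M)\}\{\varphi(Y')-\pi_s(M)\}\big]\to0 .$$

Thus $\psi^{[k]}\Rightarrow\Psi_s$. Assumption 2 is automatic when m/d → s > 0, so the comparison principle proves the claim for s < 1.

As s ↑ 1, $\operatorname{var}\Psi_s\to\alpha(1-\alpha)$. The second bound in (7) therefore shows that the votes are stable. When s = 1, we may then compare $\psi_\Sigma$ with $\psi^{[m]}=\varphi(Y)$, whose limit is the Bernoulli variable $\Psi_1$.

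**Part (2).** The first bound in (7) gives $\limsup|w_1-s^{-1}\operatorname{var}\Psi_s|\le s$ for every s ∈ (0,1). As s ↓ 0, B(s)/s → R, $\nabla\pi_s(0)\to\nabla\pi_0(0)$, and the second derivatives of $\pi_s$ remain bounded. Hence $s^{-1}\operatorname{var}\Psi_s\to\sigma^2$, and so $w_1\to\sigma^2$.

Lemma 3 with K = 1 now shows that $(\psi_\Sigma-\alpha_n)/\sqrt a$ is asymptotically normal with variance σ². Given the data, $\sqrt N\{\psi_\Sigma(N)-\psi_\Sigma\}$ is asymptotically normal with the nonrandom variance α(1−α). The two terms are thus asymptotically independent, and the claim follows. ∎

**Remarks.**

1. For G = 2, write $\gamma=\lim m/n$ and let ζ be standard normal. Then
$$\Psi_s\overset d=\bar{\mathcal N}\Big(\frac{z_\alpha-\sqrt\rho\,\zeta}{\sqrt{1-\rho}}\Big),\qquad\rho=\frac{s(1-\gamma)}{1-s\gamma}. \tag{9}$$
This is Vasicek's distribution [18], and ρ agrees with the correlation formula of [9].

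2. The entries of B(1) are nonnegative. By Slepian's inequality, the independence approximation used for $f_0$ in [1] makes α at most its nominal value.

3. The condition d = o(m²) cannot be weakened to d = O(m²). Take G = 2 and $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$. As λ → ∞, Q tends to the projector onto the first axis plus a uniform projector of rank m − 1 orthogonal to it. If p and λ grow fast enough, then $d\sim m^2$, $c_1\to1$ and $E\omega^2=O(m^{-2})$. By (5) with K = 1,
$$(\psi_\Sigma-\alpha_n)/\sqrt a=A_1(\xi_1)+o_p(1).$$
By symmetry, the matrix of this quadratic form has one eigenvalue on the contrast, another on the n − 2 residual directions, and zero on the grand mean. Its trace is zero, because rescaling $y_1$ leaves φ unchanged. The limit is therefore a nonzero multiple of $\chi_1^2-1$. Under $I_{\lceil d\rceil}$, the limit is normal.

### 3.5. Size of the ensemble test

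**Theorem 4.** *Suppose that Assumption 1 holds, and fix β ∈ (0,1/2).*

1. *Let p/m → ∞ and N → ∞. If d/m → ∞ and Assumption 2 holds, then*
$$\Pr\{\psi_\Sigma(N)>t_\beta(p)\}=\bar{\mathcal N}\big(z_\beta\sqrt{v(p)/v(d)}\big)+o(1). \tag{10}$$
*The supremum of the left side over all Σ has lower limit at least 1/2. It tends to 1/2 if p = o(m²).*

2. *For the majority rule,*
$$\sup_{p,\,\Sigma,\,N}\Pr\{\psi_\Sigma(N)>1/2\}\to\alpha .$$

3. *If α < t < 1/2 and N → ∞, then $\sup_{p,\Sigma}\Pr\{\psi_\Sigma(N)>t\}$ has a limit $\alpha^*(t)$, and*
$$\alpha<\alpha^*(t)\le\bar{\mathcal N}\Big(\sqrt{z_\alpha^2-z_t^2}\Big).$$
*The upper bound is attained when G = 2.*

Markov's inequality gives only 2α in Part (2). To remove the factor two we use Ehrhard's inequality [19]. It states that, for a nondegenerate Gaussian measure μ, nonempty convex sets $C_0,C_1$ and 0 < λ < 1,

$$\mathcal N^{-1}\mu\{\lambda C_0+(1-\lambda)C_1\}\ge\lambda\,\mathcal N^{-1}\mu(C_0)+(1-\lambda)\,\mathcal N^{-1}\mu(C_1).$$

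Its application to translates of an acceptance region, which opens the next proof, also appears in [20].

**Lemma 4.** *For 0 < s < 1, the distribution function of $\Psi_s$ is continuous, and is strictly increasing on (0,1). For α ≤ t ≤ 1/2 and every finite N,*

$$\Pr(\Psi_s>t)\le\bar{\mathcal N}\Big(\sqrt{z_\alpha^2-z_t^2}\Big),\qquad \Pr\{\mathrm{Binomial}(N,\Psi_s)>N/2\}\le\alpha .$$

**Proof.** Apply Ehrhard's inequality to translates of $\{x:\max_ex_e\le z\}$. It shows that $\Lambda=\mathcal N^{-1}\circ\pi_s$ is convex. A second application, to the sublevel sets of Λ, shows that

$$u(y)=\mathcal N^{-1}\Pr\{\Lambda(U)\le y\}$$

is concave. Since Λ is continuous and onto ℝ, and U has full support, u is finite and strictly increasing. Being concave, it is also continuous. This proves the first statement.

For independent standard normal ζ and ζ′, we have $\alpha=E\Psi_s=\Pr\{\zeta'>u(\zeta)\}$. The convex region below the graph of u thus has Gaussian measure 1 − α. It contains the centered disc of radius $z_\alpha$, since otherwise it would lie in a half-plane of smaller measure. Hence $u(-z_t)\ge(z_\alpha^2-z_t^2)^{1/2}$, which is the first inequality.

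For the second, N = 1 gives equality. For even N, a strict majority implies a strict majority among the first N − 1 votes. So let N ≥ 3 be odd. The event is then that the median of N independent standard normal variables lies below Λ(U). This median has density $\ell\mathcal N'$, where $\ell\propto(\mathcal N\bar{\mathcal N})^{(N-1)/2}$ is even and decreasing in |y|. Choose $y_0>0$ with $\ell(y_0)=1$. The probability in question, minus α, equals

$$\Delta=\int_0^\infty(\ell-1)D\,d\mathcal N,\qquad D(y)=\bar{\mathcal N}\{u(y)\}+\bar{\mathcal N}\{u(-y)\}-1 .$$

The sign of D(y) is opposite to that of u(y) + u(−y). This sum is positive at zero and nonincreasing for y ≥ 0.

Suppose first that $u(y_0)+u(-y_0)<0$. Then D changes from nonpositive to nonnegative at some $y_1<y_0$, and

$$\Delta\le\{\ell(y_1)-1\}\int_0^\infty D\,d\mathcal N=\{\ell(y_1)-1\}(\alpha-1/2)\le0 .$$

Otherwise, the line $b_0+b_1y$ that meets u at $\pm y_0$ has $b_0\ge0$. It lies below u on $[-y_0,y_0]$ and above u elsewhere, so replacing u by this line can only increase Δ. For the line, $D(y)=-\Pr(|\zeta+b_1y|\le b_0)$, which is nondecreasing for y ≥ 0. Since $\int_0^\infty(\ell-1)\,d\mathcal N=0$, the resulting integral is $\int_0^\infty(\ell-1)\{D-D(y_0)\}\,d\mathcal N\le0$. ∎

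**Proof of Theorem 4.** For the upper bounds, it suffices to consider subsequences along which a → s ∈ [0,1], and N is either constant or tends to infinity. If s = 0, then $\psi_\Sigma\to\alpha$ in probability by Lemma 2. If s > 0, Theorem 3 applies. If N → ∞, then $\psi_\Sigma(N)-\psi_\Sigma\to0$ in probability.

**Part (1).** Theorem 3 gives $t_\beta(p)=\alpha_n+\{z_\beta+o(1)\}\sqrt{v(p)}$. Applying it again under Σ gives (10).

Choose integers q with q/m → ∞ and $q=o\{\min(p,mN,m^2)\}$. For $\Sigma=\operatorname{diag}(I_q,\varepsilon I_{p-q})$, bounded convergence gives d → q as ε ↓ 0. Taking ε small enough for each m, we get v(p)/v(d) → 0, and (10) tends to 1/2.

Conversely, let p = o(m²). If s = 0, then (10) bounds the limit by 1/2. If 0 < s < 1, use $t_\beta(p)\to\alpha$ and Lemma 4 with t = α. If s = 1, the limit is α.

**Part (2).** For 0 < s < 1, apply the second inequality of Lemma 4 when N is constant, and the first with t = 1/2 when N → ∞. For s = 1, the limit is α. For s = 0, the limit is zero if N → ∞, and is $\Pr\{\mathrm{Binomial}(N,\alpha)>N/2\}$ if N is constant. The latter is at most α, by letting s ↓ 0 in Lemma 4. Taking N = 1 gives the matching lower bound.

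**Part (3).** The same subsequence argument, together with the choices $\Sigma=I_{\lceil m/s\rceil}$, gives

$$\alpha^*(t)=\sup_{0<s\le1}\Pr(\Psi_s>t).$$

Lemma 4 gives the upper bound. For G = 2, it is attained in (9) at $\rho=1-z_t^2/z_\alpha^2$.

Since $\operatorname{var}U_e'\ge1-s$, we have $\Psi_s>t$ whenever $\max_eU_e>z-z_t\sqrt{1-s}$. As s ↑ 1, the total variation distance between U and U + U′ is O(1−s). Hence, for some c > 0,

$$\Pr(\Psi_s>t)\ge\alpha+c\sqrt{1-s}-O(1-s),$$

which exceeds α for s near one. ∎

### 3.6. Consistency of the estimated dimension

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold.*

1. *Whatever the group means, $\hat d/d\to1$ in probability.*
2. *If also $\limsup m/d<1$ and N → ∞, then under $H_0$, for every β ∈ (0,1),*
$$\Pr\{\psi_\Sigma(N)>t_\beta(\lceil\hat d\rceil)\}\to\beta .$$

**Proof.** Pass to a subsequence with a → s, and write $\gamma=\lim\gamma_n\in(0,1)$.

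**Part (1).** The estimator uses only residuals, so the means play no role. Consider the matrix valued invariant statistic

$$\varphi(Y)=\{P(Y)-\gamma_nI\}/\sqrt{m(1-\gamma_n)}.$$

It has mean zero and norm one, and its ensemble has squared norm $\hat\rho$. Let $P_k$ be the projector formed from the first k columns. Then

$$E\{P(Y)\mid y_1,\dots,y_k\}=P_k+\frac{m-k}{\nu-k}(I-P_k),\qquad\text{so}\qquad\|\psi^{[k]}\|^2=\frac km\cdot\frac{\nu-m}{\nu-k}.$$

This squared norm is nonrandom. It tends to one as k/m → 1, so φ is stable by (7).

Apply the comparison principle with $k=\lceil\max(am,\sqrt m)\rceil$. Take $H(x)=H_0(\|x\|^2)$ with $H_0$ smooth and compactly supported, so that the derivatives of H are bounded independently of the dimension. We obtain $\hat\rho/a\to(1-\gamma)/(1-s\gamma)$ in probability. Hence $a\gamma_n+(1-\gamma_n)a/\hat\rho\to1$. The truncation at p in (3) is harmless, because d ≤ p.

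**Part (2).** Choose $\varepsilon_m\to0$ so that $|\lceil\hat d\rceil/d-1|\le\varepsilon_m$ with probability tending to one. Let q be any sequence of integers in this window. By Theorem 3, the votes $\psi_{I_q}(N)$ and $\psi_\Sigma(N)$ have the same limit, after centering at $\alpha_n$ and dividing by $\sqrt{v(d)}$ when s = 0.

This limit is normal or is $\Psi_s$. By Lemma 4, it is continuous and has a unique upper β quantile. The correspondingly standardized cutoffs thus converge to that quantile uniformly over the window, and the claim follows. ∎

## 4. Application

Suppose that κ is bounded, p/m → ∞ and N ≫ p/m. By Lemma 1 and (10), the test calibrated at $I_p$ has size

$$\bar{\mathcal N}\Big(z_\beta\,\frac{\operatorname{tr}\Sigma}{\sqrt{p\operatorname{tr}\Sigma^2}}\Big)+o(1).$$

Table 1 evaluates this formula for four covariance models from the simulation study of [1].

**Table 1.** Limiting size at β = 0.05, and the null rejection rates reported in Tables 1 and 2 of [1] for p = 1000.

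| Covariance model | Limit of d/p | Limiting size | Reported, PR | Reported, PL |
|---|---|---|---|---|
| Identity | 1 | 0.05 | 0.021 | 0.024 |
| Tridiagonal, correlation 0.4 | 0.76 | 0.08 | 0.036 | 0.043 |
| Blocks of 25, correlation 0.15 | 0.65 | 0.09 | 0.031 | 0.051 |
| AR(1), correlation 0.6 | 0.47 | 0.13 | 0.065 | 0.065 |

The reported rates at the identity are below 0.05, so only the changes from the first row are comparable. All of them have the predicted direction.

In the single cell RNA-seq analysis of [1], the proportions of significant projections for macrophages against B cells are 0.987 (PR) and 1.0 (PL). The ensemble vote is at least as large as any pairwise proportion, so both tests pass the majority cutoff. Within the Gaussian model with a common covariance and dense projections, Theorem 4 gives that rejection an asymptotic justification for every Σ.

## 5. Conclusion

Under the conditions of Theorem 2, the null distribution of a random projection ensemble depends asymptotically on Σ only through d(Σ). Simulating from white noise is therefore a valid way to calibrate the Bayes factor votes, provided that it is done in dimension $\lceil\hat d\rceil$ rather than p. Without any estimation, one half is the smallest fixed cutoff that preserves the asymptotic level of a single vote for all covariance matrices.

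These calibrations are asymptotic, and we have not assessed them by simulation. Permutation [7] remains available when a finite-sample guarantee is required. Lemma 3 holds for any distribution of projections, so extending the reduction to the sparse matrices of [1, 5] requires only a bound on δ, which we have not established. Non-Gaussian data and unequal covariance matrices are also not covered.
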